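\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\Dreg}{D^{\mathrm{reg}}}
\newcommand{\on}{^{\otimes n}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
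\newcommand{\sZ}{\mathsf{Z}}

\title{Tightness of the quantum chain rule for prescribed bipartite states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantum chain rule bounds the relative entropy of two channel outputs by a term for the inputs plus a term for the channels. We prescribe the outputs, two positive definite states on a finite-dimensional bipartite system, and ask which values the two terms can take per copy when the channels produce the second subsystem. Classically, one can attain the marginal and the conditional relative entropy, and the bound becomes an equality. We characterize all achievable pairs by a single-copy condition on matrix polynomials. We then show that the classical pair is achievable if and only if two explicit identities for the modular flow hold. For a fixed second state, this happens for every first state exactly when the second state is a product. The failure can be extreme for a qubit and a classical bit, even with equal marginals on the qubit. Equality can force the whole relative entropy into the input term. A vanishing input term can force an arbitrarily large channel term although the relative entropy is arbitrarily small.
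\end{abstract}

\section{Introduction}
The \emph{relative entropy} $D(\rho\|\sigma)=\tr\rho(\log\rho-\log\sigma)$ of two joint probability distributions splits exactly into a marginal part and a conditional part,
\begin{align}\label{eq_classical}
D(P_{XY}\|Q_{XY})=D(P_X\|Q_X)+\sum_x P_X(x)\,D(P_{Y|x}\|Q_{Y|x})\,.
\end{align}
Fang, Fawzi, Renner and Sutter~\cite{FFRS} found a quantum counterpart in which channels play the role of the conditional distributions. For states $\rho',\sigma'$ on $A\otimes M$ and channels $\cE,\cF$ from $M$ to $B$, it reads
\begin{align}\label{eq_chain}
D\big(\cE(\rho')\|\cF(\sigma')\big)\le D(\rho'\|\sigma')+\Dreg(\cE\|\cF)\,.
\end{align}
Here $\Dreg(\cE\|\cF):=\lim_{m}\frac1m\max_\varphi D(\cE^{\otimes m}(\varphi)\|\cF^{\otimes m}(\varphi))$, where $\varphi$ may be entangled with a reference system. They also proved that, for fixed channels, no smaller constant works.

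In~\eqref{eq_classical}, however, the data are the joint distributions, and both terms on the right are derived from them. The corresponding use of~\eqref{eq_chain} starts from two states $\rho,\sigma$ on $A\otimes B$ and looks for inputs and channels that produce them. This is done in~\cite[Remark~3.6]{FFRS} in one special case, to recover an inequality for conditional entropies. We ask what the best choices are in general. Throughout, $\rho$ and $\sigma$ are positive definite and all systems are finite-dimensional.

An $n$-copy \emph{realization} consists of a system $M$, states $\rho',\sigma'$ on $A^n\otimes M$, and trace-preserving completely positive maps $\cE,\cF$ from $M$ to $B^n$, such that
\begin{align*}
\cE(\rho')=\rho\on\qquad\text{and}\qquad\cF(\sigma')=\sigma\on\,.
\end{align*}
A pair $(r,s)$ of nonnegative numbers is \emph{achievable} if for every $\delta>0$ there are $n$ and an $n$-copy realization with
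\begin{align}\label{eq_achievable}
D(\rho'\|\sigma')\le n(r+\delta)\qquad\text{and}\qquad\Dreg(\cE\|\cF)\le n(s+\delta)\,.
\end{align}
Many copies are needed even classically, since $\Dreg$ is a worst case over inputs while~\eqref{eq_classical} contains an average. One may think of a source that emits $A$ now and $B$ later. Then $r$ is the distinguishability invested before $A$ leaves, and $s$ is the amount invested afterwards.

Data processing and~\eqref{eq_chain} give $r\ge D(\rho_A\|\sigma_A)$ and $r+s\ge D(\rho\|\sigma)$. The pair $(D(\rho\|\sigma),0)$ is always achievable, by storing $B$ in $M$. In view of~\eqref{eq_classical}, one expects to achieve also
\begin{align}\label{eq_corner}
(r,s)=\big(D(\rho_A\|\sigma_A),\ D(\rho\|\sigma)-D(\rho_A\|\sigma_A)\big)\,.
\end{align}
If so, we say that the chain rule is \emph{exact} for $(\rho,\sigma)$.

Our main result, Theorem~\ref{thm_region}, determines all achievable pairs. With an explicit function $\Phi_{r,s}$ of one positive operator on $A\otimes B$, defined in~\eqref{eq_Phi}, the pair $(r,s)$ is achievable if and only if
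\begin{align}\tag{P}\label{eq_P}
\int_0^{2\pi}\log\Phi_{r,s}\big(Z(e^{i\theta})Z(e^{i\theta})^\dagger\big)\,d\theta\ge0
\quad\text{for every matrix polynomial $Z$ with $Z(0)=\rho^{1/2}$}\,.
\end{align}
The coefficients of $Z$ act on a single copy of $A\otimes B$. From this we deduce in Theorem~\ref{thm_exact} that the chain rule is exact if and only if, for all $t\in\R$, the unitary $T_t:=\sigma_A^{-it}\sigma^{it}$ satisfies
\begin{align}\label{eq_criterion}
[\,T_t\,,\,\log\rho_A-\log\sigma_A\,]=0\qquad\text{and}\qquad\tr_B\big(T_t\,\rho\,T_t^\dagger\big)=\rho_A\,.
\end{align}
The first identity is a form of Petz's recoverability condition~\cite{Petz}. The second is an obstruction that persists when $\rho_A=\sigma_A$.

The difference in~\eqref{eq_corner} has been studied as a conditional relative entropy~\cite{CLP}, and~\eqref{eq_criterion} says when it is the cost of a pair of channels. The cost of preparing a pair of states in one step is known to be $D(\rho\|\sigma)$~\cite{WW}. The closest earlier result we know is due to Xu and Fang~\cite[Theorem~4.1]{XF}; see also~\cite{BRT} for a related criterion. They show that if an optimal one-copy input for two channels has a full-rank marginal, then the regularization in $\Dreg$ is superfluous exactly when the outputs obey $\tr_B(\sigma^{it}\rho\sigma^{-it})=\sigma_A$. This is~\eqref{eq_criterion} for equal marginals. Their theorem concerns a fixed pair of channels at its optimal input, whereas ours covers arbitrary positive definite pairs and optimizes over all realizations.

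The proof passes through a joint smoothing problem for a system and one of its subsystems. Joint smoothing is known to be possible for disjoint subsystems~\cite{ABJT,RLD} and to fail for general overlapping ones~\cite{Collins}. Our converse uses the recent equipartition theorem for channels~\cite{WY,GJL,SS,Gour}. The comparison of tensor norms with supremum norms in Lemma~\ref{lem_norms} follows an idea from complex geometry~\cite{Finski}. Polynomial hulls and analytic discs were applied to quantum R\'enyi divergences in~\cite{Renyi}.

Section~\ref{sec_failure} contains necessary conditions and counterexamples. Sections~\ref{sec_smoothing} and~\ref{sec_region} turn~\eqref{eq_P} into realizations, and Section~\ref{sec_exact} proves the criterion~\eqref{eq_criterion}.

\section{Preliminaries}
Logarithms are natural and identity maps are omitted. For positive operators we put $F(\omega,\tau):=\|\sqrt\omega\sqrt\tau\|_1^2$. We write $\Ad_X(\cdot):=X\cdot X^\dagger$, and $\cE\le\cF$ means that $\cF-\cE$ is completely positive. For $\omega\ge0$ on $A\otimes B$ and $r,s\ge0$ define
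\begin{align}
g_r(\omega)&:=\min_{0\le\alpha\le1}e^{\alpha r}\big\|\sigma^{\alpha/2}\omega\,\sigma^{\alpha/2}\big\|_{1/(1+\alpha)}\,,\qquad
G_r(\omega):=\max_{\eta\ge0,\ \eta_A=\omega_A}g_r(\eta)\,,\nonumber\\
\Phi_{r,s}(\omega)&:=\min\big\{G_r(\omega),\ e^{r+s}F(\omega,\sigma)\big\}\,,\label{eq_Phi}
\end{align}
where $\|X\|_p=(\tr|X|^p)^{1/p}$. These functions are homogeneous of degree one, and each is at least $\lambda_{\min}(\sigma)\tr\omega$. The choices $\alpha=0,1$ give
\begin{align}\label{eq_gbounds}
g_r(\omega)\le\min\{\tr\omega,\,e^rF(\omega,\sigma)\}\,,\qquad G_r(\omega)\le\min\{\tr\omega,\,e^rF(\omega_A,\sigma_A)\}\,.
\end{align}
For a state $\omega$, the expression minimized in $g_r$ equals $\exp(\alpha r-\alpha\widetilde D_{1/(1+\alpha)}(\omega\|\sigma))$, where $\widetilde D_\beta$ is the sandwiched R\'enyi divergence. Since $\widetilde D_\beta$ increases to $D$ as $\beta\uparrow1$, we have for states
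\begin{align}\label{eq_I}
G_r(\omega)=1\quad\Longleftrightarrow\quad r\ge I(\omega_A):=\min_{\eta\ge0,\ \eta_A=\omega_A}D(\eta\|\sigma)\,.
\end{align}

We use three results on smoothing.
\begin{enumerate}[(S1)]
\item If $R>D(\rho'\|\sigma')$, there are positive $\tilde\rho_m\le e^{mR}\sigma'^{\otimes m}$ of trace at most one with $\|\tilde\rho_m-\rho'^{\otimes m}\|_1\to0$~\cite{Tom}.
\item If $\infty>R>\Dreg(\cE\|\cF)$, there are trace-nonincreasing completely positive maps $\tilde\cE_m\le e^{mR}\cF^{\otimes m}$ with $\|\tilde\cE_m-\cE^{\otimes m}\|_\diamond\to0$~\cite[Corollary~7]{WY}.
\item Let $F_n(\omega):=\max\{F(\eta,\omega\on):0\le\eta\le e^{nr}\sigma\on,\ \tr\eta\le1\}$. Then $F_n(\omega)^{1/n}\to g_r(\omega)$~\cite[Theorem~5]{LY}. Since $F_{n+m}\ge F_nF_m$, also $F_n(\omega)\le g_r(\omega)^n$.
\end{enumerate}
We also use four classical facts from complex analysis. Recall that the polynomial hull of a compact set $S\subset\C^d$ consists of the points $z$ with $|p(z)|\le\max_S|p|$ for all polynomials $p$. A set equal to its hull is polynomially convex.
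\begin{enumerate}[(C1)]
\item If $\varphi:\C^d\to[-\infty,\infty)$ is upper semicontinuous, the largest plurisubharmonic function below $\varphi$ takes at $z$ the value $\inf_Z\frac1{2\pi}\int_0^{2\pi}\varphi(Z(e^{i\theta}))d\theta$. The infimum is over maps $Z$ holomorphic near the closed unit disc with $Z(0)=z$~\cite{Pol}. Polynomial maps suffice, by Taylor approximation and Fatou's lemma.
\item A plurisubharmonic function on $\C^d$ that is nonpositive on $S$ is nonpositive on the polynomial hull of $S$~\cite[Theorem~4.3.4]{Hor}.
\item A polynomially convex compact set has arbitrarily small Stein neighborhoods, and on these the additive Cousin problem is solvable~\cite[Section~2.7 and Theorem~5.5.1]{Hor}.
\item If elements $a_1,\dots,a_d$ of a commutative unital Banach algebra have joint spectrum inside an open set $\Omega$, then $p\mapsto p(a_1,\dots,a_d)$ extends from polynomials to a continuous homomorphism on the holomorphic functions on $\Omega$~\cite[Chapter~III]{Gam}.
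\end{enumerate}

Let $E\simeq A\otimes B$ and $\cH:=A\otimes B\otimes E$. We identify $z\in\cH$ with a square matrix on $A\otimes B$, so that the marginal of $\proj z$ is $z_{AB}=zz^\dagger$. Then $\psi:=\rho^{1/2}$ purifies $\rho$. We write $g_r(z)$ for $g_r(z_{AB})$, and likewise for $G_r$ and $\Phi_{r,s}$. Note that $G_r(z)=\max_Ug_r(Uz)$, where $U$ ranges over the unitaries on $B\otimes E$. In particular, all three functions are continuous on $\cH$.

A vector $v\in\cH\on$ defines the polynomial $p_v(z):=\langle v,z\on\rangle$. Every homogeneous polynomial of degree $n$ arises from a unique symmetric $v$. Besides the Euclidean norm, we use
\begin{align*}
\|v\|_\sigma^2&:=\|(\sigma^{-1/2})\on v\|_\infty^2=\min\{c:\ v_{A^nB^n}\le c\,\sigma\on\}\,,\\
N_r(v)^2&:=\min\{c:\ v_{A^n}\le\eta_{A^n}\text{ for some }0\le\eta\le c\,e^{nr}\sigma\on\text{ with }\tr\eta\le c\}\,.
\end{align*}
The triangle inequality for $N_r$ follows from $\proj{v+v'}\le(1+t)\proj v+(1+t^{-1})\proj{v'}$ for $t>0$. All three norms are permutation invariant and submultiplicative under tensor products. In particular, symmetrizing $v$ does not increase them.

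\begin{lemma}[Tensor norms and polynomials]\label{lem_norms}
Let $(N,q)$ be one of the pairs $(\|\cdot\|,\|z\|^2)$, $(\|\cdot\|_\sigma,F(z_{AB},\sigma))$ and $(N_r,G_r(z))$.
\begin{enumerate}[(i)]
\item For all $v\in\cH\on$ and $z\in\cH$ we have $|p_v(z)|^2\le N(v)^2q(z)^n$.
\item For every $\eps>0$ there is $C$ such that $N(v)\le Ce^{\eps n}\max_{q(z)\le1}|p_v(z)|$ for all $n$ and all symmetric $v\in\cH\on$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first two pairs, (i) is H\"older's inequality. For the third, assume that $v$ is symmetric and $N_r(v)=1$, and choose $\eta$ permutation invariant. Since $v_{A^n}\le\eta_{A^n}$, we have $v=K\eta^{1/2}$ for a contraction $K$ on $B^nE^n$. By averaging, we may take $K$ permutation invariant. Schur--Weyl duality gives $K=\bigoplus_\lambda K_\lambda\otimes1$, where $K_\lambda$ acts on a representation $\pi_\lambda$ of the unitary group of $B\otimes E$, of dimension $d_\lambda$. By Schur orthogonality,
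\begin{align*}
K=\int\mu(U)\,U\on dU\qquad\text{for}\quad\mu(U):=\sum_\lambda d_\lambda\tr K_\lambda\pi_\lambda(U)^\dagger\,,
\end{align*}
and $\int|\mu|^2\le\sum_\lambda d_\lambda^2\le\mathrm{poly}(n)$. Hence (S3) gives $|p_v(z)|^2\le\mathrm{poly}(n)\,G_r(z)^n$. Applying this to $v^{\otimes m}$ and letting $m\to\infty$ removes the polynomial factor.

For (ii), give the polynomial $\sum_np_{v_n}$, with symmetric $v_n$, the norm $\sum_nN(v_n)$. The completion is a commutative unital Banach algebra. Each character is evaluation at a point $z$ satisfying $|p_v(z)|\le N(v)$ for all symmetric $v$, and therefore for all $v$. We claim that $q(z)\le1$. For the first pair take $v=z$. For the second, take a purification of $\sigma$ that attains the fidelity. For the third, fix $U$. Uhlmann's theorem gives $\xi$ with $|\langle\xi,(Uz)\on\rangle|^2=F_n((Uz)_{AB})$ and $N_r((U^\dagger)\on\xi)\le1$. Thus $g_r(Uz)\le1$ by (S3), which proves the claim.

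Now apply (C4) to the coordinate functions and $\Omega=\{q<e^{2\eps}\}$. Continuity of the homomorphism gives $N(v)\le C\sup_\Omega|p_v|$, and (ii) follows by homogeneity.
\end{proof}

\section{The chain rule for prescribed states}

\subsection{Failure of the exact chain rule}\label{sec_failure}
We first extract a smoothing statement from a realization. Say that $(r,s)$ satisfies (S) if for every $\delta>0$ there are $n$ and positive operators $\tau,\eta$ on $A^nB^n$ with
\begin{align}\tag{S}\label{eq_S}
\tr\eta\le1\,,\quad\eta\le e^{nr}\sigma\on\,,\quad\tau_{A^n}\le\eta_{A^n}\,,\quad\tau\le e^{n(r+s)}\sigma\on\,,\quad F(\tau,\rho\on)\ge e^{-n\delta}\,.
\end{align}

\begin{lemma}\label{lem_converse}
Every achievable pair satisfies \eqref{eq_S}, and \eqref{eq_S} implies \eqref{eq_P}.
\end{lemma}
\begin{proof}
Take a realization satisfying~\eqref{eq_achievable}. Apply (S1) at rate $n(r+2\delta)$ and (S2) at rate $n(s+2\delta)$, and put
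\begin{align*}
\eta:=e^{-4mn\delta}\cF^{\otimes m}(\tilde\rho_m)\,,\qquad\tau:=e^{-4mn\delta}\tilde\cE_m(\tilde\rho_m)\,.
\end{align*}
The marginal inequality holds because $\cF$ preserves the trace and $\tilde\cE_m$ does not increase it. The other conditions hold for large $m$, with $mn$ and $5\delta$ in place of $n$ and $\delta$.

Given~\eqref{eq_S}, choose a purification $v$ of $\tau$ with $|p_v(\psi)|^2\ge e^{-n\delta}$. Then $N_r(v)\le1$ and $\|v\|_\sigma^2\le e^{n(r+s)}$, so $|p_v|^2\le\Phi_{r,s}^n$ by Lemma~\ref{lem_norms}(i). As $\log|p_v\circ Z|^2$ is subharmonic, the integral in~\eqref{eq_P} is at least $-2\pi\delta$. Let $\delta\to0$.
\end{proof}

Fix $s$, and let $u_r$ be the largest plurisubharmonic function on $\cH$ below $\log\Phi_{r,s}$. By~\eqref{eq_gbounds}, $u_r(z)\le\log\|z\|^2$. By maximality, $u_r(\lambda zV)=u_r(z)+\log|\lambda|^2$ for scalars $\lambda\neq0$ and unitary matrices $V$.

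\begin{lemma}\label{lem_contact}
Assume \eqref{eq_P} and let $r'>r$. Then $u_r(\psi)=0$. Moreover, there is a unitary $U$ on $B\otimes E$ such that for all $z$ in a neighborhood of $\psi$,
\begin{align*}
u_{r'}(z)=\log\|z\|^2\qquad\text{and}\qquad g_{r'}(Uz)=\|z\|^2\,.
\end{align*}
\end{lemma}
\begin{proof}
The first statement is (C1). It forces $G_r(\psi)=1$, so $g_r(U\psi)=1$ for some $U$.

The function $\widetilde D_\beta(\omega\|\sigma)$ is continuous in the state $\omega$, and continuous and monotone in $\beta\in[\frac12,1]$. It is therefore jointly continuous, hence uniformly continuous. Consequently, every unitary $W$ on $\cH$ that is close enough to the identity satisfies
\begin{align*}
g_r(Wz)\le g_{r'}(z)\qquad\text{and}\qquad e^rF((Wz)_{AB},\sigma)\le e^{r'}F(z_{AB},\sigma)
\end{align*}
for all $z$. Conjugation by a unitary $U'$ on $B\otimes E$ preserves the distance of $W$ to the identity, so also $g_r(U'Wz)\le g_{r'}(U'z)$. Thus $\Phi_{r,s}(Wz)\le\Phi_{r',s}(z)$, and $u_r(Wz)\le u_{r'}(z)$ by maximality. For $z$ near $\psi$ we can choose such a $W$ with $Wz=\|z\|\psi$. This gives $u_{r'}(z)\ge\log\|z\|^2$ and $g_{r'}(Uz)\ge\|z\|^2$. The reverse inequalities always hold.
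\end{proof}

The next bound shows that the first term has to account for the whole modular orbit $\rho_t:=\sigma^{it}\rho\sigma^{-it}$. Its kernel also appears in~\cite[Lemma~4.4]{XF}.

\begin{proposition}[Modular obstruction]\label{prop_modular}
If $(r,s)$ is achievable, then $r\ge I(\rho_A)$ and
\begin{align}\label{eq_modular}
r+s\ge D(\rho\|\sigma)+\int_\R\frac{\pi}{2\sinh^2\pi t}\,\log\frac1{G_r(\rho_t)}\,dt\,.
\end{align}
In particular, if $r+s=D(\rho\|\sigma)$, then $r\ge I((\rho_t)_A)$ for every $t\in\R$.
\end{proposition}
\begin{proof}
Condition~\eqref{eq_P} holds by Lemma~\ref{lem_converse}. The constant polynomial gives $G_r(\rho)=1$, which is the first claim by~\eqref{eq_I}.

Let $r'>r$ and $h(\xi):=u_{r'}(\sigma^{-\xi}\rho^{1/2+\xi})$. This function is subharmonic, and bounded above on the strip $0\le\operatorname{Re}\xi\le\frac12$. On the boundary,
\begin{align*}
h(it)\le\log G_{r'}(\rho_{-t})\le0\,,\qquad h(\tfrac12+it)\le r'+s+2\log\|\sigma^{-it}\rho^{1+it}\|_1=r'+s\,.
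\end{align*}
For small $x>0$, Lemma~\ref{lem_contact} gives $h(x)=\log\tr\sigma^{-2x}\rho^{1+2x}=2xD(\rho\|\sigma)+O(x^2)$. The Poisson inequality for the strip reads
\begin{align*}
h(x)\le2x(r'+s)+\int_\R\frac{\sin2\pi x}{\cosh2\pi t-\cos2\pi x}\,\log G_{r'}(\rho_t)\,dt\,.
\end{align*}
Divide by $2x$ and let $x\downarrow0$ using Fatou's lemma. Then let $r'\downarrow r$ using monotone convergence. This proves~\eqref{eq_modular}. The function $-\log G_r(\rho_t)$ is continuous and nonnegative, so the last claim follows from~\eqref{eq_I}.
\end{proof}

In the following examples $A$ and $B$ are qubits with Pauli matrices $\sX,\sY,\sZ$. All states are classical on $B$, and $\rho_A=\sigma_A=\frac12\cdot1$. The expected pair~\eqref{eq_corner} is therefore $(0,D(\rho\|\sigma))$.

\begin{proposition}[Counterexamples]\label{prop_examples}
Let $\ell\ge1$ and $\sigma\propto\exp(\ell\,\sX\otimes\sZ)$.
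\begin{enumerate}[(i)]
\item If $\rho\propto\exp((\ell\sX+a\sY)\otimes\sZ)$ with $a\neq0$, then $(D(\rho\|\sigma),0)$ is the only achievable pair with $r+s=D(\rho\|\sigma)$.
\item If $\rho=e^{-i\phi\sZ_A}\sigma e^{i\phi\sZ_A}$ with $0<\phi\le\frac\pi4$, then $D(\rho\|\sigma)\le2\ell\sin^2\phi$, while every achievable pair satisfies
\begin{align*}
s\ge\frac{\ell\,(\sin^2\phi-r)}{\tan\phi}-\log4\,.
\end{align*}
For $\phi=\ell^{-2/3}$ and $\ell\to\infty$, the relative entropy tends to zero and the least $s$ achievable with $r=0$ tends to infinity.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) At $t=-\pi/(4\ell)$ we have $\rho_t\propto\exp(\ell\,\sX\otimes\sZ+a\,\sZ\otimes1)$, so $\log\rho_t-\log\sigma$ acts on $A$ alone. Every $\eta$ with $\eta_A=(\rho_t)_A$ then satisfies
\begin{align*}
D(\eta\|\sigma)=D(\eta\|\rho_t)+D(\rho_t\|\sigma)\ge D(\rho\|\sigma)\,.
\end{align*}
Proposition~\ref{prop_modular} gives $r\ge D(\rho\|\sigma)$.

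(ii) Direct calculation gives $D(\rho\|\sigma)=2\ell\tanh\ell\,\sin^2\phi$. Consider the subharmonic function $h(\xi):=u_r((1-i\xi\sZ_A)\sigma^{1/2})$. At $\xi=\tan\phi$ the argument of $u_r$ is $\rho^{1/2}e^{-i\phi\sZ_A}/\cos\phi$. By Lemmas~\ref{lem_converse} and~\ref{lem_contact}, $h(\tan\phi)=-2\log\cos\phi\ge\sin^2\phi$.

For $\xi=iy$ with $-1\le y\le1$, the marginal on $A$ is $\frac12(1+y\sZ)^2$, which has fidelity one with $\sigma_A$. Hence $h(iy)\le r$ by~\eqref{eq_gbounds}. Since $\sigma^{1/2}\sZ_A\sigma^{1/2}=\sZ_A/(4\cosh\ell)$, we also have, for all $\xi$,
\begin{align*}
h(\xi)\le r+s+2\log\|\sigma-i\xi\sigma^{1/2}\sZ_A\sigma^{1/2}\|_1\le r+s+2\log(1+|\xi|/\cosh\ell)\,.
\end{align*}
Thus $h(\sinh\chi)$ is at most $r$ for $\operatorname{Re}\chi=0$, and at most $r+s+\log4$ for $\operatorname{Re}\chi=\ell$. The three-lines inequality at $\chi=\operatorname{arsinh}\tan\phi\le\tan\phi\le\ell$ gives $\sin^2\phi\le r+(s+\log4)\tan\phi/\ell$.
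\end{proof}

\subsection{Joint smoothing from polynomial hulls}\label{sec_smoothing}
Condition~\eqref{eq_S} is too weak to be used directly. Its fidelity may be small, and its marginal inequality leads to maps that need not preserve the trace. We derive from~\eqref{eq_P} a much stronger approximation, in which the vectors that meet the two rate constraints differ by a small and equally controlled correction.

\begin{proposition}\label{prop_smoothing}
Assume \eqref{eq_P}, let $\delta>0$, and put $\lambda:=e^{n(r+\delta)}$. There is a unitary $U$ on $B\otimes E$ with the following property. For all large $n$ there are $x,\zeta\in\cH\on$ and a contraction $K$ on $B^nE^n$ such that $\|x-\psi\on\|\le1/n$, $\|\zeta\|\le1$, and
\begin{align}\label{eq_smoothing}
\|U\on x\|_\sigma^2\le\lambda\,,\qquad\|\zeta\|_\sigma^2\le\lambda\,,\qquad\|x+n^{-2}K\zeta\|_\sigma^2\le\lambda e^{ns}\,.
\end{align}
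\end{proposition}
\begin{proof}
Put $r':=r+\delta/2$ and take $U$ from Lemma~\ref{lem_contact}. Let $L$ be the polynomial hull of $\{\Phi_{r',s}\le1\}$, and let $L':=\{z:g_{r'}(Uz)\le1\}$. By (S3) and Uhlmann's theorem, $L'$ is an intersection of sets $\{|p_v|\le1\}$, so it is polynomially convex too. Both sets are compact, contain the closed unit ball, and are balanced, that is, stable under multiplication by scalars of modulus at most one. By (C2), $u_{r'}\le0$ on $L$. Lemma~\ref{lem_contact} therefore shows that both sets coincide with the ball near $\psi$.

Let $f_0(z):=1/(1-\langle\psi,z\rangle)$, whose Taylor term of degree $n$ is $p_{\psi\on}$. Its polar hyperplane $\Pi$ meets the ball only at $\psi$. Choose a small open ball $O$ around $\psi$ with $L\cap\Pi\cap\overline O=\{\psi\}$. By (C3), $L$ has a Stein neighborhood $\Omega$ that avoids $\Pi\cap\partial O$. Solve the Cousin problem with data $f_0$ on $\Omega\cap O$ and $0$ on $\Omega\setminus(\Pi\cap\overline O)$. The solution $f$ is holomorphic near $L\setminus\{\psi\}$, and $f-f_0$ extends holomorphically near $\psi$. Construct $f'$ from $L'$ in the same way. Let $w_n$ and $x_n$ be the symmetric vectors that represent the Taylor terms of degree $n$ of $f$ and $f'$ at the origin.

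If a function is holomorphic near a compact balanced set $S$, it is holomorphic near $e^\gamma S$ for some $\gamma>0$. By Cauchy's estimate, its Taylor terms then decay exponentially on $S$. We combine this with Lemma~\ref{lem_norms}(ii) four times.
\begin{enumerate}[(i)]
\item The function $f'-f_0$ is holomorphic near the closed unit ball. Hence $\|x_n-\psi\on\|$ decays exponentially.
\item The function $f-f'$ is holomorphic near $L\cap L'$, which contains $\{G_{r'}\le1\}$. Hence $N_{r'}(w_n-x_n)$ decays exponentially.
\item For every $\eps>0$ we have $\psi\notin e^{-\eps}L$, so $f$ is holomorphic near $e^{-\eps}L$. As $L$ contains $\{z:e^{r'+s}F(z_{AB},\sigma)\le1\}$, we get $\|w_n\|_\sigma^2\le e^{n(r'+s)+o(n)}$.
\item By~\eqref{eq_gbounds}, $UL'$ contains $\{z:e^{r'}F(z_{AB},\sigma)\le1\}$. The same argument, applied to $f'(U^\dagger z)$, gives $\|U\on x_n\|_\sigma^2\le e^{nr'+o(n)}$.
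\end{enumerate}
For large $n$, (ii) provides $0\le\eta\le e^{nr'}\sigma\on$ with $\tr\eta\le1$ and $n^4(w_n-x_n)_{A^n}\le\eta_{A^n}$. Put $\zeta:=\eta^{1/2}$. The marginal inequality means that $w_n-x_n=n^{-2}K\zeta$ for a contraction $K$ on $B^nE^n$. Take $x:=x_n$.
\end{proof}

\subsection{The achievable region}\label{sec_region}
We need one more tool, which says that $\Dreg$ tolerates small errors in a domination relation. Its proof expands a tensor power as in~\cite[Lemma~3]{WY}. For an operator $V$ from the input to the output and an environment, let $\cE_V$ be $\Ad_V$ followed by the trace over the environment.

\begin{lemma}\label{lem_perturb}
Let $V=V'+\Delta$ be an isometry and let $\cF$ be a channel. Suppose that $\|\Delta\|_\infty\le\eps$, $\cE_{V'}\le a\cF$ and $\cE_\Delta\le a\Lambda\cF$, where $\eps>0$ and $\Lambda\ge1$. Then $\Dreg(\cE_V\|\cF)\le\log(4a)+4\eps\log\Lambda$.
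\end{lemma}
\begin{proof}
Expand $V^{\otimes m}$ and let $V_m$ be the sum of the terms with at most $4\eps m$ factors $\Delta$. Then
\begin{align*}
\|V^{\otimes m}-V_m\|_\infty\le\sum_{k>4\eps m}\binom mk\eps^k(1+\eps)^{m-k}\le e^{-4\eps m}(1+\eps+e\eps)^m\longrightarrow0\,.
\end{align*}
There are at most $2^m$ terms, so the Cauchy--Schwarz inequality gives $\cE_{V_m}\le(4a\Lambda^{4\eps})^m\cF^{\otimes m}$. Fix an input $\varphi$ for $l$ channel uses and repeat it $m/l$ times. A test that accepts the output of $\cE_V^{\otimes m}$ with probability tending to one must accept the output of $\cF^{\otimes m}$ with probability at least $\frac12(4a\Lambda^{4\eps})^{-m}$ for large $m$. The direct part of the quantum Stein lemma~\cite{HP} gives $D(\cE_V^{\otimes l}(\varphi)\|\cF^{\otimes l}(\varphi))\le l\log(4a\Lambda^{4\eps})$.
\end{proof}

\begin{theorem}[Achievable region]\label{thm_region}
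Let $\rho$ and $\sigma$ be positive definite states on $A\otimes B$, and let $r,s\ge0$. The following are equivalent:
\begin{enumerate}[(a)]
\item the pair $(r,s)$ is achievable;
\item the smoothing condition \eqref{eq_S} holds;
\item the single-copy condition \eqref{eq_P} holds.
\end{enumerate}
In this case, for every $\delta>0$, realizations satisfying~\eqref{eq_achievable} exist for all sufficiently large $n$.
\end{theorem}

\begin{remark}
Condition~\eqref{eq_P} contains no tensor powers and no memory system. The degree of $Z$ is unrestricted, however, and we make no claim that the region can be computed efficiently.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm_region}]
By Lemma~\ref{lem_converse}, it remains to build realizations from~\eqref{eq_P}. Take $n$ large, and take $\lambda,U,x,\zeta,K$ from Proposition~\ref{prop_smoothing}. Put
\begin{align*}
b:=e^{-ns}/n\,,\qquad c:=\lambda_{\min}(\sigma)/\dim\cH\,.
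\end{align*}
Constants in $O(\cdot)$ do not depend on $n$.

\emph{The channels.} Let $M_0:=B^n\otimes E^n\otimes\C^2$ and $M:=M_0\oplus B^n$. Both channels first measure which summand is occupied, and both act as the identity on the second summand. On $M_0$, let $\cE$ be the partial trace $\cT$ onto $B^n$. To define $\cF$ there, consider the operators
\begin{align*}
Q:=U\on\otimes\proj0+1\otimes\proj1\,,\qquad X:=1+\tfrac1nK\otimes\ket0\!\bra1\,,
\end{align*}
the map $\cR(\cdot):=\tr(\cdot)\,1_{B^n}$, and
\begin{align*}
\cF_0:=\cT\circ\Ad_Q+b\,\cT\circ\Ad_X+b\,c^n\cR\,.
\end{align*}
Since $Q$ is unitary and $\|X\|_\infty\le2$, we have $1\le\cF_0^\dagger(1)\le1+5/n$. Put $Y:=\cF_0^\dagger(1)^{-1/2}$, and let $\cF$ be the trace-preserving map $\cF_0\circ\Ad_Y$ on $M_0$.

\emph{The states.} Let $\rho'$ be the pure state given by $\psi':=\psi\on\otimes\ket0$. Then $\cE(\rho')=\rho\on$. Define
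\begin{align*}
y:=x\otimes\ket0+\tfrac1n\zeta\otimes\ket1\,,\qquad y':=Y^{-1}y\,,
\end{align*}
so that $\|y'-\psi'\|=O(1/n)$. We have
\begin{align*}
Qy=U\on x\otimes\ket0+\tfrac1n\zeta\otimes\ket1\,,\qquad Xy=(x+n^{-2}K\zeta)\otimes\ket0+\tfrac1n\zeta\otimes\ket1\,.
\end{align*}
By~\eqref{eq_smoothing} and $c^n1\le\sigma\on$, it follows that
\begin{align*}
\cF(\proj{y'})=\cF_0(\proj y)\le\big(2\lambda+2b\lambda e^{ns}+b\|y\|^2\big)\sigma\on\le5\lambda\,\sigma\on\,.
\end{align*}
The positive operator $\cF(c^n1_{A^nM_0})$ has trace $2\lambda_{\min}(\sigma)^n$, so it is at most $2\sigma\on$. Hence
\begin{align*}
\Theta:=\frac{\proj{y'}+c^n1_{A^nM_0}}{7\lambda}\qquad\text{satisfies}\qquad\cF(\Theta)\le\sigma\on\,.
\end{align*}
Therefore $\sigma':=\Theta\oplus(\sigma\on-\cF(\Theta))$ is a state on $A^n\otimes M$ with $\cF(\sigma')=\sigma\on$. This completes the realization.

\emph{The two terms.} The component of $\psi'$ orthogonal to $y'$ has squared norm $O(n^{-2})$. Thus
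\begin{align*}
D(\rho'\|\sigma')=-\bra{\psi'}\log\Theta\ket{\psi'}\le\log(7\lambda)+O(1/n)=n(r+\delta)+O(1)\,.
\end{align*}
For the channel term, let $V$ be a Stinespring isometry of $\cE$, and put $V':=V(XY\oplus1)$ and $\Delta:=V-V'$. By construction, $\cE_{V'}\le b^{-1}\cF$. The operator $\Delta$ vanishes on the second summand and has norm $O(1/n)$. The Choi operator of $\cR$ is the identity, so on $M_0$ we have $\cE_\Delta\le(\dim M_0)\cR$. Since $Y^2\ge\frac12$, we also have $\cF\ge\frac12bc^n\cR$ there. Lemma~\ref{lem_perturb} therefore applies with $a=1/b$, $\eps=O(1/n)$ and $\Lambda=2c^{-n}\dim M_0=e^{O(n)}$. It gives
\begin{align*}
\Dreg(\cE\|\cF)\le\log(1/b)+O(1)=ns+O(\log n)\,.
\end{align*}
As $\delta>0$ was arbitrary, the theorem follows.
\end{proof}

\subsection{When the chain rule is exact}\label{sec_exact}
At the point~\eqref{eq_corner}, the condition of Theorem~\ref{thm_region} reduces to two algebraic identities.

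\begin{theorem}[Criterion for exactness]\label{thm_exact}
Let $\rho$ and $\sigma$ be positive definite states on $A\otimes B$. The chain rule is exact for $(\rho,\sigma)$ if and only if \eqref{eq_criterion} holds for all $t\in\R$. In this case, the achievable pairs are precisely the nonnegative pairs with $r\ge D(\rho_A\|\sigma_A)$ and $r+s\ge D(\rho\|\sigma)$.
\end{theorem}

For sufficiency we use a smoothing operator that is an average of modular rotations. Such averages are familiar from the theory of recovery maps~\cite{SBT}.

\begin{lemma}\label{lem_filter}
Let $\mu,\nu$ be positive definite states, let $d:=D(\mu\|\nu)$ and $\delta>0$, and put
\begin{align*}
\Gamma_{\mu,\nu}:=\int_\R k(t)\,(\nu^{it}\mu^{-it})\on dt\,,\qquad k(t):=\frac{\sin n\delta t}{\pi t}\,e^{-t^2/2+indt}\,.
\end{align*}
Then $\int|k|\le n\delta$, the norm $\|(\Gamma_{\mu,\nu}-1)(\mu^{1/2})\on\|_2$ decays exponentially in $n$, and
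\begin{align*}
\Gamma_{\mu,\nu}\,\mu\on\,\Gamma_{\mu,\nu}^\dagger\le(n\delta)^2e^{n(d+\delta)}\nu\on\,.
\end{align*}
\end{lemma}
\begin{proof}
For complex $\xi$ we have $|\sin(n\delta\xi)/\xi|\le n\delta\,e^{n\delta|\operatorname{Im}\xi|}$. This gives the first claim. Moving the contour to $\R-\frac i2$ gives
\begin{align*}
\|(\nu^{-1/2})\on\Gamma_{\mu,\nu}(\mu^{1/2})\on\|_\infty\le\int_\R|k(t-\tfrac i2)|\,dt\le n\delta\,e^{n(d+\delta)/2}\,,
\end{align*}
which is the third. For the second, take eigenvectors $\ket a$ of $\mu$ and $\ket b$ of $\nu$. The operator $\Gamma_{\mu,\nu}$ multiplies the entry $\bra{b_1\dots b_n}(\mu^{1/2})\on\ket{a_1\dots a_n}$ by $\Pr[\,|S+N|\le n\delta\,]$, where $S=\sum_j\log(\mu_{a_j}/\nu_{b_j})-nd$ and $N$ is a standard normal variable. The squared moduli of these entries form a product distribution, under which $S$ is a sum of bounded independent variables of mean zero. Hoeffding's inequality and the Gaussian tail bound finish the proof.
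\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_exact}]
Let $(r,s)$ be the pair~\eqref{eq_corner} and put $H:=\log\rho_A-\log\sigma_A$, so that $\tr\rho_AH=r$. The first identity in~\eqref{eq_criterion} says that
\begin{align}\label{eq_flow}
\sigma^{it}H\sigma^{-it}=\sigma_A^{it}H\sigma_A^{-it}\qquad\text{for all }t\in\R\,.
\end{align}
For a positive definite $\eta$, the function $\eta^{it}\sigma^{-it}$ is the unique solution of $\dot W=iW\sigma^{it}(\log\eta-\log\sigma)\sigma^{-it}$ with $W(0)=1$. It follows that
\begin{align}\label{eq_cocycle}
\eta^{it}\sigma^{-it}=\rho_A^{it}\sigma_A^{-it}\qquad\text{for all }t\in\R
\end{align}
holds if and only if $\log\eta=\log\sigma+H$ and~\eqref{eq_flow} holds.

Suppose that the chain rule is exact. By Proposition~\ref{prop_modular}, some extension $\eta$ of $\rho_A$ has $D(\eta\|\sigma)\le D(\rho_A\|\sigma_A)$, so data processing is saturated. By Petz's theorem~\cite{Petz}, $\eta=\sigma^{1/2}\sigma_A^{-1/2}\rho_A\sigma_A^{-1/2}\sigma^{1/2}$ is positive definite and satisfies~\eqref{eq_cocycle}. This proves the first identity. Next let $\omega:=\tr_B(T_t\rho T_t^\dagger)=\sigma_A^{-it}(\rho_t)_A\sigma_A^{it}$. The first identity gives $\tr\omega H=\tr\rho_AH=r$. Using Proposition~\ref{prop_modular} again,
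\begin{align*}
D(\omega\|\rho_A)+r=D(\omega\|\sigma_A)=D((\rho_t)_A\|\sigma_A)\le I((\rho_t)_A)\le r\,.
\end{align*}
Hence $\omega=\rho_A$, which is the second identity.

Conversely, assume~\eqref{eq_criterion} and put $\eta:=\exp(\log\sigma+H)$. Then~\eqref{eq_cocycle} holds. Its analytic continuation to $t=-i$ gives $\eta=\rho_A\sigma_A^{-1}\sigma$, so $\eta_A=\rho_A$. Thus $\eta$ is a state, with $D(\eta\|\sigma)=r$ and $D(\rho\|\eta)=s$. Since $\eta^{it}=\rho_A^{it}T_t$, the second identity gives
\begin{align}\label{eq_marg}
\tr_B(\eta^{it}\rho\,\eta^{-it})=\rho_A\,.
\end{align}
Fix $\delta>0$ and let $\Gamma:=\Gamma_{\eta,\sigma}$ and $\Gamma':=\Gamma_{\rho,\eta}$. By~\eqref{eq_cocycle}, $\Gamma=\Gamma_{\rho_A,\sigma_A}$ acts on $A^n$ alone. Lemma~\ref{lem_filter} shows that $\|\Gamma\|_\infty\le n\delta$, and that $\Gamma\psi\on$ and $\Gamma'\psi\on$ are exponentially close to $\psi\on$. Therefore $v:=\Gamma\Gamma'\psi\on$ satisfies $\|v-\psi\on\|\to0$.

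By~\eqref{eq_marg}, $\Gamma'\psi\on$ is an integral of vectors whose marginal on $A^n$ is $\rho_A\on$. The Cauchy--Schwarz inequality gives $(\Gamma'\psi\on)_{A^n}\le(n\delta)^2\rho_A\on$. For $\hat\eta:=(n\delta)^2\,\Gamma\eta\on\Gamma^\dagger$ we conclude, using Lemma~\ref{lem_filter} for both operators, that
\begin{align*}
\tr\hat\eta\le(n\delta)^4\,,\quad\hat\eta\le(n\delta)^4e^{n(r+\delta)}\sigma\on\,,\quad v_{A^n}\le\hat\eta_{A^n}\,,\quad v_{A^nB^n}\le e^{n(s+\delta)}\hat\eta\,.
\end{align*}
For large $n$, the operators $e^{-3n\delta}v_{A^nB^n}$ and $e^{-3n\delta}\hat\eta$ satisfy~\eqref{eq_S} with $4\delta$ in place of $\delta$. By Theorem~\ref{thm_region}, the chain rule is exact. The final statement follows because~\eqref{eq_S} is preserved when $r$ and $r+s$ increase.
\end{proof}

\begin{corollary}\label{cor_product}
Let $\sigma$ be a positive definite state on $A\otimes B$.
\begin{enumerate}[(i)]
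\item If $\rho$ is positive definite and both states are classical on $A$ in the same basis, the chain rule is exact for $(\rho,\sigma)$.
\item The chain rule is exact for every positive definite $\rho$ if and only if $\sigma=\sigma_A\otimes\sigma_B$.
\end{enumerate}
\end{corollary}
\begin{proof}
In (i), $T_t$ is a unitary on $B$ controlled by the classical value of $A$, so~\eqref{eq_criterion} holds. If $\sigma$ is a product, then $T_t=\sigma_B^{it}$ and~\eqref{eq_criterion} holds again. Conversely, as $\rho$ varies, $\log\rho_A-\log\sigma_A$ runs through all Hermitian operators on $A$, up to multiples of the identity. Exactness for all $\rho$ therefore makes $T_t$ act on $B$ alone. Differentiating at $t=0$ shows that $\log\sigma-\log\sigma_A$ acts on $B$ alone, so $\sigma$ is a product.
\end{proof}

Part (i) recovers the classical identity~\eqref{eq_classical} as a statement about realizations. Part (ii) explains the example in~\cite[Remark~3.6]{FFRS}, where the second argument is a product across the cut and $\cF$ is a replacer map. Among positive definite second arguments, products are the only ones for which the quantum chain rule can always reproduce the classical decomposition.

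\end{document}
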